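# Oracle Epiphany Can Multiply the Cost of Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An oracle with epiphany abstains on $K$ hidden regions, and each new query to a region makes her understand it with probability $\beta$. Known guarantees add a term proportional to $K/\beta$ to the bounds for disagreement-based learning. We show that this term cannot simply be added to the number $Q$ of queries that suffice with a perfect oracle. We consider realizable learning of a finite class $\mathbb H$ under a known marginal, with $\beta\le1/2$, constant confidence, and a constant-factor allowance in the error. For $Q\ge C\log(K/\beta)$, the worst-case cost is $\Theta(QK/\beta)$ if the marginal may have very light atoms, however much unlabeled data is available. For atomless marginals, one region, and a stream-based perfect-oracle learner, the worst case over all class sizes is $\Theta(Q/(\beta\log(1/\beta)))$. This lower bound allows $\exp(\sqrt{|\mathbb H|})$ unlabeled points. Under the same allowance, and for $Q^8\le|\mathbb H|\le e^{cQ}$, the best additive bound is $\Theta(Q\log|\mathbb H|)+O(1/\beta)$.

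## 1 Introduction

Human annotators often cannot label a kind of item until they have met several examples of it. Huang et al. [2016] modeled this as *oracle epiphany*. For realizable learning with one unknown region, their algorithm EPICAL needs at most the sum of two CAL query bounds and $O(1/\beta)$. For $K$ regions they obtain $\theta\cdot\tilde O(\log|\mathbb H|+K/\beta)$ queries, where $\theta$ is the disagreement coefficient. They hypothesize that $K/\beta$ is the tight cost of waiting for epiphany.

These guarantees are measured against disagreement-based learning, which can be far from optimal. Suppose some learner needs only $Q$ queries with a perfect oracle. Do about $Q+K/\beta$ queries suffice under epiphany? The oracle abstains only $O(K/\beta)$ times, which suggests that they do. But imagine a learner that spends hundreds of queries locating one decisive document, only to hear "I don't know." Asking again is useless, since only new items advance the oracle. The learner must find another document of the same kind, and that may be as expensive as finding the first.

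We determine how large this effect can be. Our results have three parts, all in the setting of Section 2.

(*i*) Section 3 converts any perfect-oracle learner into one that tolerates epiphany. For atomless marginals, restarting costs $O(QK/\beta)$ queries, and branching saves a logarithmic factor for stream-based learners. An additive bound is also possible, at the price of a factor $\log|\mathbb H|$ or of a pool exponential in $|\mathbb H|$.

(*ii*) Section 4 shows, for one region and pools of size at most $\exp(\sqrt{|\mathbb H|})$, that the branching and additive bounds are each optimal up to constants in stated parameter ranges.

(*iii*) Section 5 shows that restarting is optimal up to constants for every $K$, when $Q\ge C\log(K/\beta)$ and light atoms are allowed. Without atoms we prove this up to a factor $\log^2(K/\beta)$, for pools larger than the original by any prescribed factor.

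So $K/\beta$ is the right worst-case order, but as a multiplier. This does not contradict Huang et al., whose benchmark is a disagreement-based bound rather than $Q$.

We know of no earlier lower bounds for this model beyond the remarks of Huang et al., but we use several earlier ideas. Trying all values of missing answers comes from exact learning with permanent omissions [Angluin et al., 1997, Simon, 2004]. Our additive bound adapts the splitting argument of Dasgupta [2004, 2005] and the candidate lists and duels of Price and Zhou [2023]. Dasgupta [2005] and Price and Zhou [2023] also give examples where a special region encodes a target that is otherwise hard to find. Waiting for a duplicate of a desired query appears in Sabato and Hess [2016]. Lemma 7 is in the spirit of Diakonikolas et al. [2024], who showed that a subexponential pool helps little in finding the rare class of a Gaussian halfspace. Chen et al. [2021] study the additive cost of label corruption, again relative to a disagreement-based bound.

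## 2 Problem Setting

A *problem* consists of a finite class $\mathbb H\subseteq\{0,1\}^{\mathbb X}$ and a marginal $\mu$ on $\mathbb X$. As in EPICAL, the learner knows both. Labels come from a target $h^*\in\mathbb H$. The distance between two classifiers is the mass on which they differ, and the error of a classifier is its distance to $h^*$.

The oracle has an unknown set $\mathbb U$, partitioned into at most $K$ regions. All regions start *closed*. The first query to a point in a closed region opens that region with probability $\beta$; this is an epiphany. If the region stays closed, the answer is $\bot$. Queries outside $\mathbb U$ or in open regions, including the query that opens a region, receive the true label. A point may be queried again, but a repetition cannot open its region. We assume $\beta\le 1/2$ and write
$$B\triangleq K/\beta\ge2 .$$

A *$(Q,N,\epsilon)$-baseline* is a learner for the perfect oracle. It draws $N$ IID unlabeled points, queries at most $Q$ of them, and for every target has error at most $\epsilon$ with probability at least $3/4$. We may assume that it never repeats a query and keeps to its budgets whatever answers it receives. It is *stream-based* if it decides whether to query each point before seeing the next.

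A learner *succeeds* if, for every target and every oracle with parameters $K$ and $\beta$, it has error at most $5\epsilon$ with probability at least $1/2$. Our lower bounds allow it to see its whole pool in advance, repeat queries, know $K$ and $\beta$, and output any classifier. We do not count computation. Logarithms inside asymptotic notation are taken to be at least 1.

## 3 The Upper Bounds

The simplest response to $\bot$ is to restart the baseline. Alg. 1 instead continues with both possible labels, and restarts only when abstentions have been frequent. Either the oracle is moving quickly toward epiphany, or there are few enough branches to finish them all.

---

**Algorithm 1** Branching, for a stream-based baseline

1. Set $z\leftarrow0$.
2. Begin a phase. Set $R\leftarrow\lceil\log_4(20(z+1)(z+2))\rceil$, $\rho\leftarrow(1+\frac12\ln(z+1))/Q$, and $q,u\leftarrow0$. Start $R$ copies of the baseline.
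3. For rounds $t=1,\dots,Q$:
   - Run each copy on fresh unlabeled points until it makes its $t$-th query or halts.
   - Replace each copy that received $\bot$ by two clones, told 0 and 1 respectively.
   - Add this round's number of queries to $q$ and its number of abstentions to $u$.
   - If $u>\rho q$, abandon the phase, set $z\leftarrow z+u$, and go to step 2.
4. Let all copies finish, and choose among their outputs by Lemma 4.

---

**Theorem 1.** *Suppose $\mu$ is atomless, $|\mathbb H|\le M$, and the problem has a $(Q,N,\epsilon)$-baseline. There are successful learners with the following budgets.*

| | Baseline | Queries | Unlabeled points |
|---|---|---|---|
| (a) | any | $O(QB)$ | $O(NB)$ |
| (b) | stream-based | $O(QB/\log B+B)$ | $O((N+1/\epsilon)B\log B)$ |
| (c) | any | $O((Q+\log\log M)\log M+B)$ | $O(N+1/\epsilon)$ times the query budget |
| (d) | any | $Q+20B$ | $O(2^MN)$ times the query budget |

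*Part (a) also holds if $\mu$ has atoms, each of mass at most $10^{-5}/(NQB^2)$.*

**Remark** None of these learners uses $K$ or $\beta$; each stops on its own, within its budget with the required probability. Part (d) is the bound one would hope for. Section 4 shows that it needs an enormous pool.

**Lemma 2.** *Let $Z$ count the first-time queries answered with $\bot$. For any learner, $\Pr\{Z\le20B\}\ge0.95$.*

*Proof.* Each region contributes at most a geometric variable of mean $(1-\beta)/\beta$. Apply Markov's inequality. $\square$

**Lemma 3.** *If $\xi_1,\xi_2,\dots$ are IID Bernoulli variables of mean at most $1/4$, then $\Pr\{\exists i:\xi_1+\dots+\xi_i>i/3+\lambda\}\le e^{-\lambda/2}$.*

*Proof.* We have $\mathbf E e^{\xi_1/2}\le e^{(\sqrt e-1)/4}\le e^{1/6}$. Apply Ville's maximal inequality to the supermartingale $\exp(\frac12\sum_{j\le i}\xi_j-i/6)$. $\square$

**Lemma 4.** *Let $\mu$ be atomless. Given $L$ classifiers, one of error at most $\epsilon$, a learner can select one of error at most $5\epsilon$ with probability $0.95$. It makes $O(L\log L+Z)$ queries, each requiring $O(1/\epsilon)$ unlabeled points in expectation.*

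*Proof.* Let $\lambda=2\ln(20L)$. While two surviving classifiers are more than $4\epsilon$ apart, query fresh points on which they disagree. Eliminate one as soon as it is contradicted by more than $i/3+\lambda$ of the first $i$ answers in this duel. A duel with $z$ abstentions lasts at most $3z+6\lambda+1$ queries, and there are fewer than $L$ duels.

The accurate classifier errs on at most a quarter of each disagreement set. By Lemma 3 it survives every duel with probability at least $1-Le^{-\lambda/2}=0.95$. All survivors are then within $4\epsilon$ of it. $\square$

*Proof of Theorem 1.* We work on the event $Z\le20B$. Where we bound the expected number of unlabeled points per query, Markov's inequality gives the stated budget at a cost of $0.05$ in confidence. For atomless $\mu$, no query below is repeated.

(a) Run the baseline repeatedly on fresh pools, abandoning a run at its first $\bot$. Call a run *bad* if it would have error above $\epsilon$ when given the true labels. By Lemma 3, with probability $0.95$ at most $i/3+6$ of the first $i$ runs are bad, for all $i$.

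Stop once more than $2i/3+12$ runs have finished. This happens by run $3Z+37\le80B$, and more than half of the finished runs are then not bad. Return an output that is within $2\epsilon$ of more than half of the outputs. One exists, and its error is at most $3\epsilon$.

With atoms, the argument is unchanged unless one of the first $80B$ pools contains a point queried in an earlier run. This has probability at most $80B\cdot N\cdot80BQ\cdot10^{-5}/(NQB^2)<0.07$.

(b) Run Alg. 1. Follow each initial copy of a phase through the clones that were told the true label, completing it hypothetically if the phase is abandoned. These are $R$ independent runs of the baseline, so all fail with probability at most $1/(20(z+1)(z+2))$. The value of $z$ strictly increases between phases. Hence, with probability $0.95$, the phase that finishes has an output of error at most $\epsilon$.

Let $q_t$ be the value of $q$ after round $t$. If the phase has not been abandoned, it has at most $R+\rho q_t$ copies. Therefore $R+\rho q_{t+1}\le(1+\rho)(R+\rho q_t)$, and the number of copies is at most
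$$W\triangleq Re^{\rho Q}=eR\sqrt{z+1}.$$
The final phase thus makes $O(Q\sqrt B\log B)=O(QB/\log B)$ queries. Selection makes $O(B)$ more.

An abandoned phase makes fewer than $u/\rho$ queries, and has $u\le2W=O(z+1)$. So if the $i$-th abstention overall occurs in an abandoned phase, that phase has $\rho=\Omega(\log(i+1)/Q)$. The abandoned phases together cost
$$O\Big(Q\sum_{i\le20B}\frac1{\log(i+1)}\Big)=O(QB/\log B).$$
There are $O(B\log B)$ copies in all, each drawing at most $N$ points.

(c) Start with $\mathbb V=\mathbb H$ and an empty list. Let $\mathbb P$ be the set of points on which each label is predicted by at least $|\mathbb V|/(8Q)$ members of $\mathbb V$. If $\mu(\mathbb P)\ge1/(8N)$, query a fresh point of $\mathbb P$. If it is answered, delete the hypotheses that disagree.

Otherwise, we claim that some classifier is within $\epsilon$ of at least half of $\mathbb V$. Run the baseline twice with the same pool and coins. Answer the first run by the majority vote of $\mathbb V$, and the second by a uniformly random $h\in\mathbb V$. The pool meets $\mathbb P$ with probability at most $1/8$. If it does not, the runs diverge with probability at most $Q/(8Q)$. So the first output, which is independent of $h$, is within $\epsilon$ of $h$ with probability at least $1/2$. This proves the claim. Add such a classifier to the list, and delete the hypotheses within $\epsilon$ of it.

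Continue until $\mathbb V$ is empty. At most $8Q\ln M$ queries are answered, and the list has at most $\log_2M+1$ members. No answer deletes $h^*$, so some member is within $\epsilon$ of it. Apply Lemma 4.

(d) Partition $\mathbb X$ into at most $2^M$ cells on which every hypothesis is constant. With probability $0.95$, the baseline's pool avoids all cells of mass below $1/(20N2^M)$. When the baseline queries $x$, query fresh points from the cell of $x$ until one is answered. This simulates it exactly with at most $Q+Z$ queries. $\square$

## 4 The Single-Region Case

All our lower bounds hide a secret in the same way. Given integers $w,k,Q$, let
$$s\triangleq w^k\lfloor Q/2\rfloor,\qquad\epsilon\triangleq1/(40s).$$
A set of mass $1-\epsilon$ is divided into $s$ atomless *blocks* of equal mass, indexed by *secrets* $(\sigma,\tau)\in[w]^k\times[\lfloor Q/2\rfloor]$. Each hypothesis has a secret, labels that block 1, and labels the other blocks 0. The remaining mass $\epsilon$ consists of *hints*, whose labels encode $\sigma$.

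A learner that knows $\sigma$ finds the block with $\lfloor Q/2\rfloor$ queries, and the indicator of the block has error at most $\epsilon$. On the other hand, hypotheses with different secrets are more than $10\epsilon$ apart. Say that a run *exposes* a secret if it queries that block, or outputs a classifier within $5\epsilon$ of a hypothesis with that secret. A run with $T$ queries exposes at most $T+1$ secrets. So if the secret is uniform and independent of the run,
$$\Pr\{\text{the secret is exposed}\}\le(T+1)/s.\tag{1}$$

**Theorem 5.** *Let $w\ge2$ and $k,m,y\ge1$ be integers with $y\le w^k$. Let $Q\ge32kw$ and $p\triangleq16kw/Q$. There is an atomless problem with $|\mathbb H|\le sm$ and a stream-based $(Q,32ksQ,\epsilon)$-baseline with the following property. For $K=1$, no learner succeeds with $n\ge3$ unlabeled points and $T$ queries if*
$$\ln n\le m(p/4)^{6y}\qquad\text{and}\qquad T\le\frac{Q}{1600k}\min\Big\{y,\frac1{w\beta}\Big\}.$$

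**Corollary 6.** *Let $K=1$, and restrict learners to $\exp(\sqrt M)$ unlabeled points. In each case below, some atomless problem with $|\mathbb H|\le M$ has a stream-based baseline with $Q$ queries and the stated $N$, and requires the stated number of queries.*

1. *Let $y=\lfloor\min\{1/\beta,\ln M/(24\ln Q)\}\rfloor$, and suppose $y\ge2$ and $Q\ge64\lceil\log_2y\rceil$. Then $N=O(Q^2y\log y)$, and $\Omega(Qy/\log y+1/\beta)$ queries are required.*
2. *For every $C\ge1$ there is $c>0$ such that the following holds for all large $Q$ and all $Q^8\le M\le e^{cQ}$. We have $N=O(Q^3)$, and for some $\beta$ more than $cQ\ln M+C/\beta$ queries are required.*

**Remark** For $M\ge Q^{24/\beta}$, part 1 gives $\Omega(Q/(\beta\log(1/\beta)))$, which matches Theorem 1(b). Part 2 shows that the term $Q\log M$ in Theorem 1(c) cannot be reduced, whatever constant is allowed in front of $1/\beta$. Throughout the range of part 1, the worst-case cost is
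$$Q\min\{1/\beta,\log M\}+1/\beta$$
up to a factor polylogarithmic in $Q/\beta$. The permitted pool is doubly exponential in the VC dimension, which is at most $\log_2M$. By Theorem 1(d), some limit on the pool is necessary.

A hint is a tuple $(a,b,v,r)$ with independent coordinates. Here $a\in[k]$, $b\in[w]$ and $r\in[0,1]$ are uniform, and $v\in\{0,1\}^m$ has IID Bernoulli($p$) entries. Note that $p\le1/2$. A hypothesis is a secret together with an index $j\in[m]$. It labels a hint 1 exactly when $b=\sigma_a$ and $v_j=1$.

The learner sees $v$, but the next lemma shows that a few observations of $v_j$ look like independent coin tosses.

**Lemma 7.** *Suppose $n\ge3$ and $\ln n\le m(p/4)^{6y}$. With probability $0.99$ over the pool, the following holds. Take any set $F$ of at most $y/p$ hints in the pool, and any pattern in $\{0,1\}^F$ with $i\le y$ ones. The fraction of $j\in[m]$ for which the bits $v_j$ on $F$ form this pattern is at least $0.9\,p^i(1-p)^{|F|-i}$.*

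*Proof.* Condition on which pool points are hints. For fixed $F$ and pattern, the indices $j$ match independently, each with probability
$$p^i(1-p)^{|F|-i}\ge p^y(1-p)^{y/p}\ge(p/4)^y.$$
By Chernoff's bound, the claim fails with probability at most $\exp(-m(p/4)^y/200)$. Since $4/p\ge8$,
$$m(p/4)^y\ge(4/p)^{5y}\ln n\ge(4/p)\cdot4096\,y\ln n.$$
So the failure probability is at most $n^{-81y/p}$. There are at most $(2n+1)^{y/p}\le n^{2y/p}$ choices of set and pattern, and a union bound finishes the proof. $\square$

*Proof of Theorem 5.* For $a=1,\dots,k$, the baseline queries hints with first coordinate $a$ until one is positive, which reveals $\sigma_a$. It then finds the block. The expected number of hint queries is $kw/p=Q/16$. The expected number of unlabeled points is at most
$$\frac Q{16}\cdot\frac k\epsilon+\frac Q2\cdot\frac s{1-\epsilon}\le4ksQ.$$
By Markov's inequality, each budget is exceeded with probability at most $1/8$.

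For the lower bound, draw $(\sigma,\tau,j)$ uniformly. Call a hint *genuine* if $b=\sigma_a$, and a *decoy* otherwise. A genuine hint is in $\mathbb U$ exactly when $v_j=1$. For decoys, cut $[0,1]$ into equal intervals and put each triple $(a,b,\text{interval})$ in $\mathbb U$ independently with probability $p$. Make the intervals so short that, with probability $0.99$, no two hints in the pool share one. No block meets $\mathbb U$. Thus every hint outside $\mathbb U$ has label 0.

Fix the learner's coins and a pool with this property and that of Lemma 7. In the *null experiment*, each hint in the pool is marked independently with probability $p$. Marked hints are always answered $\bot$, and everything else is answered 0. Draw a uniform secret independently of this run. Call the pair of secret and transcript *quiet* if:

- at most $y/p$ distinct genuine hints are queried, and at most $y$ of them are marked;
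- at most $1/(10\beta)$ distinct marked hints are queried;
- the secret is not exposed.

The three counts above have expectations at most $T/w$, $pT/w$ and $pT$. The assumption on $T$ implies
$$T\le\tfrac1{100}\min\{wy/p,\ 1/(p\beta),\ s\}.$$
By Markov's inequality, (1), and $s\ge64$, the pair is quiet with probability at least $1-0.01-0.01-0.1-0.03=0.85$.

Now fix a quiet pair, and consider the real oracle given that secret. By Lemma 7 and the independence of the decoys, membership in $\mathbb U$ agrees with the marks on all queried hints with probability at least $0.9$ times the null probability of the transcript. Given this, no epiphany occurs with probability at least $1-\beta/(10\beta)=0.9$. The real run then has exactly this transcript, and its error exceeds $5\epsilon$.

Summing over quiet pairs, the learner fails with probability at least $0.98\cdot0.85\cdot0.81>1/2$. So it fails with probability above $1/2$ for some fixed target and oracle. $\square$

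*Proof of Corollary 6.* Take $m=\lfloor M/s\rfloor$. In both parts we will have $s\le M^{1/4}/2$ and $(4/p)^{6y}\le M^{1/4}$, so that $m(p/4)^{6y}\ge\sqrt M$.

For part 1, take $w=2$ and $k=\lceil\log_2y\rceil$. Then $4/p\le Q$ and $s\le yQ$, so both inequalities hold. Theorem 5 gives the bound $Qy/(3200k)$. If instead $\mathbb U=\mathbb X$, a learner making at most $1/(4\beta)$ queries sees no label with probability at least $3/4$. It succeeds with probability at most $1/4+1/s<1/2$.

For part 2, take
$$k=1,\qquad w=\Big\lfloor\frac Q{3200C}\Big\rfloor,\qquad y=\Big\lfloor\frac{\ln M}{24\ln(1600C)}\Big\rfloor,\qquad\beta=\frac1{wy}.$$
For large $Q$ and small $c$, we have $w\ge2$, $1\le y\le w$, $4/p\le1600C$ and $s\le Q^2/2$. Theorem 5 gives the bound $Qy/1600$, while $C/\beta=Cwy\le Qy/3200$. The difference is at least $cQ\ln M$ for small enough $c$. $\square$

## 5 The Many-Region Case

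A pool-based baseline can exploit a rare group of points that happen to arrive together. If the oracle abstains inside the group, there may be no substitute point, and the work spent on the group is lost.

**Theorem 8.** *There is an absolute constant $C$ such that, for all $K$, $\beta\le1/2$, $Q\ge C\log B$ and $\gamma\in(0,1)$, some problem has the following properties. It has a $(Q,N,\epsilon)$-baseline, and each atom of $\mu$ has mass at most $\gamma/N$. No learner succeeds with $10^{-6}QB$ queries, even if it may query any point of $\mathbb X$.*

**Theorem 9.** *There is an absolute constant $C$ such that, for all $K$, $\beta\le1/2$, $Q\ge C\log^2B$ and $\Lambda\ge1$, some atomless problem has the following properties. It has a $(Q,N,\epsilon)$-baseline, and every successful learner using at most $\Lambda N$ unlabeled points needs $\Omega(QB/\log^2B)$ queries.*

**Remark** With $\gamma=10^{-5}/(QB^2)$, Theorems 1(a) and 8 give exactly $\Theta(QK/\beta)$. The difficulty in Theorem 8 is to avoid losing a logarithm. About $\log B$ bits must be hidden from the learner, yet it may meet only $O(1)$ points of $\mathbb U$ per $Q$ queries. We resolve this by guarding each hidden password with a shorter one.

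Both proofs use the blocks of Section 4 with $w=2$ and $k=\lceil\log_2B\rceil$, so $s\ge QB/3$. We identify $[2]$ with $\{0,1\}$.

We first remove the oracle's dynamics. The *static oracle* seals each point of $\mathbb U$ independently with probability
$$\alpha\triangleq(1-\beta)\lceil K/2\rceil/K\ge1/4.$$
It answers $\bot$ on sealed points. On other points it gives the label and reveals whether the point is in $\mathbb U$.

**Lemma 10.** *Suppose the points of $\mathbb U$ that the learner can query are assigned to the $K$ regions independently and uniformly. Stop the interaction once more than $K/2$ regions are open. The stopped interaction can be simulated query for query with the static oracle. It is stopped with probability at most $2/B$ times the expected number of distinct points of $\mathbb U$ queried in the simulation.*

*Proof.* Reveal a point's region when it is first queried. The next region to open is uniform among the closed ones, whatever the past. We may therefore draw the opening order in advance, and rename the regions so that they open in the order $1,2,\dots$.

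With $i$ regions open, a new point of $\mathbb U$ has the following outcomes. It opens region $i+1$ with probability $\beta(K-i)/K$. It falls in each open region with probability $1/K$. It falls in each closed region, without opening it, with probability $(1-\beta)/K$.

Call the point sealed if the last outcome occurs in one of the final $\lceil K/2\rceil$ regions. Before the stop, this has probability $\alpha$ regardless of the past, and sealed points are never answered. The simulator takes this event from the static oracle and draws the rest of the outcome from its conditional law. It has the label whenever it needs it.

Each new point of $\mathbb U$ causes an epiphany with probability at most $\beta$. Markov's inequality gives the last claim. $\square$

**Lemma 11.** *Suppose an active box is uniform among $A$ boxes, and a learner follows a fixed sequence of queries until it hits that box. The probability of a hit is at most $2/A$ times the expected number of queries to these boxes.*

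*Proof.* If the sequence visits $a$ of the boxes, the hit probability is $a/A$. The expected number of queries is at least $\sum_{i=1}^a(1-(i-1)/A)\ge a/2$. $\square$

*Proof of Theorem 8.* Let $D\ge2$ be the least integer with $2^{D-1}\ge\ln B$. Put
$$k_0=0,\qquad k_j=64\cdot2^j\ \ (1\le j<D),\qquad k_D=k,\qquad\ell_j=\lfloor Q/2^{j+2}\rfloor.$$
Since $2^D=O(\log B)$, a large $C$ ensures that $\ell_j\ge Q/2^{j+3}$ for $j\le D$ and that $\sum_{j=1}^D(\ell_j+k_j)\le Q/2$.

*The problem.* The hints are atoms of equal mass, arranged in $G$ identical *packets*. A packet has levels $1,\dots,D$. Level $j$ consists of *boxes* indexed by $\{0,1\}^{k_{j-1}}\times[\ell_j]$. Each of these boxes has one flag atom and $k_j$ content atoms.

Besides its secret, a hypothesis specifies for each packet passwords $\pi_j\in\{0,1\}^{k_j}$ for $1\le j<D$, and positions $i_j\in[\ell_j]$ for $j\le D$. Let $\pi_0$ be the empty string and $\pi_D=\sigma$. The *active* box at level $j$ is $(\pi_{j-1},i_j)$. Its flag is 1 and its content is $\pi_j$. All other atoms have label 0.

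*The baseline.* Take a packet whose atoms all lie in the pool. Knowing $\pi_{j-1}$, the baseline scans $\ell_j$ flags and reads $\pi_j$. It thus learns $\sigma$ with at most $Q/2$ queries, and then finds the block.

Let $N$ be the integer part of $\gamma$ divided by the mass of an atom. In a Poisson sample of mean $N/2$, packets are complete independently, each with probability bounded away from zero as $G\to\infty$. Such a sample has at most $N$ points with probability tending to 1. For large $G$, the pool therefore contains a complete packet and a point of every block with probability at least $3/4$.

*The oracle.* Draw the target's secret, passwords and positions uniformly and independently. Let $\mathbb U$ consist of the content atoms of the active boxes below level $D$, assigned to independent uniform regions. By Lemma 10, we may analyze a learner making $T\le10^{-6}QB$ queries to the static oracle. We attach the seals to triples (packet, level, content coordinate), so they are independent of the target.

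Say that a box is *hit* if one of its atoms is queried. Let $X_j$ be the expected number of packets whose active level-$j$ box is hit. Fix a packet and condition on all randomness except its $i_1$. Until the active level-1 box is hit, the queries form a fixed sequence. Applying Lemma 11 and summing over packets gives
$$X_1\le2T/\ell_1\le32T/Q.$$

Next we show that, for $1\le j<D$,
$$X_{j+1}\le e^{-k_j/32}X_j+\frac{2T}{2^{k_j/8}\,\ell_{j+1}}.\tag{2}$$
Call an active level-$j$ box *weak* if fewer than $k_j/8$ of its content atoms are sealed. By Hoeffding's inequality, this has probability at most $e^{-k_j/32}$. The run does not depend on these seals before the box is hit, so being hit is independent of being weak. The first term of (2) thus bounds the expected number of packets in which a weak level-$j$ box is hit.

For the second term, fix a packet. Let $J$ be the set of sealed coordinates of $\pi_j$, or the set of all coordinates if the box is weak. Condition on all randomness except $i_{j+1}$ and the bits of $\pi_j$ in $J$. The active level-$(j+1)$ box is then uniform among at least $2^{k_j/8}\ell_{j+1}$ boxes.

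Follow the run until that box is hit or, in the weak case, until the active level-$j$ box is hit. No earlier answer depends on the remaining randomness, so the queries form a fixed sequence. Lemma 11, summed over packets, bounds the level-$(j+1)$ hits not accounted for by the first term. This proves (2).

Write $x_j=X_jQ/T$. Then $x_1\le32$, and (2) gives $x_{j+1}\le e^{-2^{j+1}}(x_j+2^{j+5})$. By induction,
$$x_j\le2^{j+5}e^{-2^j}\le32\qquad(2\le j\le D).$$
The expected number of distinct points of $\mathbb U$ queried is therefore at most
$$\sum_{j<D}k_jX_j\le\frac TQ\Big(4096+\sum_{j\ge2}2^{2j+11}e^{-2^j}\Big)\le\frac{5000\,T}Q\le\frac B{200}.$$
By Lemma 10, the simulation is stopped with probability at most $0.01$. Also $x_D\le32e^{-2^{D-1}}\le32/B$, so an active level-$D$ box is hit with probability at most $X_D<0.01$.

Until such a box or the secret's block is hit, the run agrees with one in which all blocks and level-$D$ contents are answered 0. That run is independent of the secret. By (1), the success probability is at most $0.02+(T+1)/s<1/2$. $\square$

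*Proof of Theorem 9.* Let $\ell=\lfloor Q/(2k)\rfloor$ and $p=8\ln(40B)/\ell$. For large $C$ we have $p\le1$, and hence $\ell\ge k$. The hints form atomless cells of equal mass, indexed by $(a,g,i)\in[k]\times[G]\times[\ell]$. A packet is the set of $\ell$ cells with given $(a,g)$. A hypothesis assigns a bit to each cell, subject to each packet $(a,g)$ having parity $\sigma_a$.

Take $N=\lceil8k\ell G^{1-1/\ell}/\epsilon\rceil$ with $G$ large. In a Poisson sample of mean $N/2$, each cell is occupied independently with probability at least $2G^{-1/\ell}$. For a given $a$, the probability that no packet has all its cells occupied is then at most $\exp(-2^\ell)$. So with probability at least $3/4$, the pool has a complete packet for every $a$ and a point of every block. The baseline reads $\sigma$ with $k\ell\le Q/2$ queries and finds the block.

In a pool of at most $\Lambda N$ points, the expected number of $(\ell+1)$-subsets lying in a single packet is $O(G^{-1/\ell})$, with a constant independent of $G$. So with probability $0.99$ no packet holds more than $\ell$ points. Cut the cells into pieces so small that, with probability $0.99$, no two pool points share a piece. Fix a pool with both properties.

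Draw the target uniformly. Independently for each piece, put it in $\mathbb U$ with probability $p$ and assign it a uniform region. Consider a learner with $T\le B/(100p)$ queries. It queries at most $B/100$ distinct points of $\mathbb U$ in expectation, so the simulation of Lemma 10 is stopped with probability at most $0.02$.

Revealing all the cells of a packet requires querying all $\ell$ of its pool points, with none sealed. Each newly queried hint is sealed with probability at least $p/4$, given the past. At most $3T/\ell\le B$ packets receive $\lfloor\ell/2\rfloor$ distinct queries. From that moment, each is fully revealed with probability at most $(1-p/4)^{\ell/2}\le1/(40B)$. So some packet is fully revealed with probability at most $1/40$.

Until this happens or the secret's block is queried, the run can be coupled with one in which cells have independent fair labels and blocks have label 0. By (1), the success probability is at most
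$$0.02+0.02+0.025+(T+1)/s<1/2.$$
Finally, $B/(100p)=\Omega(QB/\log^2B)$. $\square$

## 6 Discussions

The number of abstentions is $O(K/\beta)$ for every learner, but this does not measure their cost. What matters is how many queries it takes to find another item on which the oracle hesitates. Epiphany is an additive cost when equivalent items are always available, as in Theorem 1(d). Otherwise each abstention can cost a constant fraction of an entire run.

Some gaps remain. For atomless marginals and pool-based baselines, our bounds differ by a factor $\log^2(K/\beta)$. For stream-based baselines, we have shown that branching is optimal only when $K=1$. Our hard classes are also built for the purpose, and the baselines in Section 5 need very large pools. It would be interesting to know whether halfspaces under natural marginals show any multiplicative cost.
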